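# A Randomized Approximation Scheme for the Shared Multicast Tree Problem in the Plane

Claude

*Autonomous unpublished manuscript*

### Polynomial time for every fixed path-loss exponent α > 2

**Abstract** In the Shared Multicast Tree problem (SMT), all members of a wireless multicast group use one routing tree, and the transmission energy summed over all senders is minimized. The known exact formulations solve only small instances, and the known approximation algorithms lose a constant factor. We prove that SMT has a randomized polynomial-time approximation scheme for arbitrary points in the plane and every fixed path-loss exponent α > 2. This includes the Shared Broadcast Tree problem (SBT). For α = 2, the same guarantee holds relative to the best tree of any fixed maximum degree. The proof combines an exchange property of the shared objective with a reduction to bounded treewidth.

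**Keywords** Wireless communication, shared multicast tree, Steiner tree, approximation scheme, treewidth

## 1 Introduction

A wireless device reaches several neighbours at the price of reaching the farthest one. When all senders share a tree, the neighbours that a device must reach depend on where the message started. The cost of one part of the tree therefore depends on how the senders are distributed over the rest of it.

Ivanova and Haugland [1] develop increasingly strong integer programming formulations for this problem. Their best LP bounds are nearly tight on random planar instances with up to 16 nodes, but the models quickly become too large. This raises the question of whether the optimum of every planar instance can be approached arbitrarily closely in polynomial time. We show that it can when α > 2.

Let OPT be the optimal cost, and OPT$_\Delta$ the least cost of a feasible tree of maximum degree at most Δ.

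**Theorem 1** *Fix α ≥ 2, ε > 0 and, in case (b), an integer Δ ≥ 2. There is a randomized polynomial-time algorithm that, given any SMT instance in the plane, returns a feasible tree $T$ such that*

*(a) $\mathbb E\,c(T)\le(1+\varepsilon)\,\mathrm{OPT}$ if α > 2;*

*(b) $\mathbb E\,c(T)\le(1+\varepsilon)\,\mathrm{OPT}_\Delta$ if α = 2.*

In case (a), Markov's inequality and repetition give the same ratio with high probability. In case (b), the degree of the output is not restricted.

### 1.1 Related work

Papadimitriou and Georgiadis [2] introduced single broadcast trees and gave a logarithmic approximation. Integer programming approaches appear in [1,3,4], and constant-factor approximations for shared multicast trees in [5,6]. In the plane with α ≥ 2, Ambühl's bound [7] and the planar Steiner tree scheme [8] together give the ratio 6 + ε. We know of no better earlier guarantee.

The schemes for wired Steiner trees [8,9] do not apply directly, for three reasons. Transmissions can cross other parts of the solution, costs depend on direction, and a local change can reverse the messages of many senders.

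We borrow several ideas. Section 3 adapts the decomposition of Borchers and Du [10], which Grandoni [11] used for power costs. Lemma 3 uses the sampling proof of the crossing lemma, and Lemma 4 adapts the separator arguments of [12,13]. Random shifts and the contraction of cheap connections come from [14,15]. Charging deviations from a shortest path to lost length is in the spirit of Jones [16].

### 1.2 Assumptions and notation

The input is a set $V\subset\mathbb R^2$ of $n$ *nodes* and a set $D\subseteq V$ of $k\ge2$ *destinations*. Power requirements are $p_{uv}=|uv|^\alpha$ with α ≥ 2. Running times count operations on real numbers.

The Gabriel graph $G$ joins $u$ and $v$ when the closed disk with diameter $uv$ contains no other node. It is a connected plane graph. Give its edges the lengths $p_{uv}$, and regard it as a continuum $X$ with shortest-path metric ρ. If $w$ lies in the disk with diameter $uv$, then $p_{uw}+p_{wv}\le p_{uv}$. By induction, $\rho(u,v)\le p_{uv}$ for all nodes $u,v$.

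We use three known results.

* **(F1)** A finite planar set of Euclidean diameter at most $r$ has a spanning tree with $\sum_e|e|^\alpha\le6r^\alpha$ [7].
* **(F2)** Given a planar graph with edge lengths and $s>0$, one can sample in polynomial time a partition of its vertices into connected *clusters* with two properties. Vertices of one cluster are at distance at most $s$ in the graph. Each edge $e$ joins different clusters with probability $O(\mathrm{len}(e)/s)$ [17].
* **(F3)** A graph is planar if it can be mapped continuously into the plane so that vertex-disjoint edges have disjoint images (Hanani–Tutte [18]).

Sections 2 and 3 split a solution into small components. Sections 4 and 5 provide the geometric tools, which Section 6 uses to build a tree decomposition. Section 7 completes the algorithm.

## 2 The Shared Multicast Tree problem

For a tree $T$ rooted at $s$, let $c_s(T)$ be the sum over its nodes $u$ of the largest $p_{uv}$ over the children $v$ of $u$. A node without children contributes zero.

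**Problem 1** (SMT): Find a tree $T$ with $D\subseteq V(T)\subseteq V$ minimizing $c(T)=\sum_{s\in D}c_s(T)$.

SBT is the case $D=V$.

We work with a more general object. A *scheme* is a multigraph with nonnegative edge lengths in which every destination is placed at a vertex. Each edge is a *wire* or a *radio link*. At each vertex, the incident radio links are partitioned into *transmitters*.

For a subtree $S$ oriented away from a vertex $s$, let $c_s(S)$ be the length of its wires plus, for every transmitter, the length of its longest outgoing link in $S$. The value $\mathrm{val}(\mathcal S)$ of a scheme is the minimum of $\sum_{s\in D}c_s(S)$ over subtrees containing all destinations. Lengthening a wire by $x$, or turning a link of length $x$ into a wire, raises the value by at most $kx$.

To *merge* two vertices is to identify them while keeping their transmitters separate.

**Lemma 1** *(a) Merging two vertices does not increase the value.*

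*(b) If $F$ is a set of wires of $\mathcal S$, then $\mathrm{val}(\mathcal S)\le\mathrm{val}(\mathcal S/F)+k\,\mathrm{len}(F)$.*

*Proof* (a) Let $S$ be a tree containing all destinations, and let $u,v$ be the merged vertices. We may assume that $S$ contains both. If they are adjacent in $S$, delete their edge.

Otherwise, let $e$ and $f$ be the first and last edges of the $u$–$v$ path. The parts of $S-e-f$ are $S_u\ni u$, $S_v\ni v$ and a middle part $S_0$. Put
$$A_e=c_u(S_u+e+S_0)-c_u(S_u),\qquad A_f=c_v(S_v+f+S_0)-c_v(S_v).$$
By symmetry, assume $A_e\le A_f$. After merging, $S-f$ is a tree. For a source in $S_u\cup S_0$, all remaining edges keep their orientation, so the cost does not increase.

For a source $s\in S_v$, the new cost is $c_s(S_v)+c_u(S_u)+A_e$. The old cost is at least $c_s(S_v)+A_f+c_u(S_u)$. Indeed, adding $f$ costs least when all links of $S_v$ at $v$ are outgoing, and this is the situation measured by $A_f$.

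(b) Expand the contracted vertices of an optimal tree by a spanning forest of $F$. All other edges keep their orientations. □

A scheme is *located* if its vertices have locations in $X$ such that:

* destinations are at their own locations;
* each wire is at least as long as the ρ-distance of its ends;
* each radio link joins vertices located at nodes $u,v$ and has length $p_{uv}$.

A feasible SMT tree is a located scheme with one transmitter per node.

**Lemma 2** *A tree containing all destinations in a located scheme can be converted in polynomial time into a feasible SMT tree of no larger cost.*

*Proof* Subdivide $G$ at all locations, and replace each wire by a shortest path of wires in this graph. Merge vertices with equal locations as in Lemma 1(a). Repeatedly delete leaves that are not destinations. The remaining wires make up whole edges of $G$. Turning these into radio links and uniting the transmitters at each node cannot increase the cost. □

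## 3 Decomposition into Small Components

A *component* is a located tree whose leaves, called its *ends*, are attached by wires. Its internal vertices lie at nodes and have at most one transmitter each. Wires have exactly their ρ-length.

Write $w(K)$ for the total edge length of a component $K$, and $w(\mathcal K)$ for the total of a family $\mathcal K$. If all ends lie at destinations, identifying ends at the same destination gives a scheme $\mathcal S(\mathcal K)$.

**Proposition 1** *Let $T$ be feasible, and suppose that α > 2 or that $T$ has maximum degree at most Δ. For $0<\varepsilon\le1$, there is a family $\mathcal K$ of at most $2k$ components with ends at destinations, each with at most $b$ vertices, such that*
$$\mathrm{val}(\mathcal S(\mathcal K))\le(1+\varepsilon)c(T),\qquad w(\mathcal K)\le b\,c(T)/k.$$
*Here $b$ depends only on α, ε and, in the second case, Δ.*

*Proof* We first bound the size of transmitters when α > 2. For a non-leaf $u$, let $r_u$ be the distance to its second farthest neighbour. Every source makes $u$ spend at least $r_u^\alpha$, so $\sum_u r_u^\alpha\le c(T)/k$.

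Cover the disk of radius $r_u$ around $u$ by $O(\theta^{-2})$ squares of side $\theta r_u$. Join the neighbours of $u$ in each square by wires, using (F1). These wires have total length $O(\theta^{\alpha-2})c(T)/k$.

Merge along these wires and expand again, as in Lemma 1. Since the merged tree has no parallel edges, each transmitter keeps at most one link per square and one further link. For small θ, we obtain a located tree of cost at most $(1+\varepsilon/2)c(T)$, with at most $\Delta=O(\theta^{-2})$ links per transmitter. In the bounded-degree case, $T$ already has these properties.

Delete unnecessary leaves. Using wires of length zero, make the destinations exactly the leaves, attach them by wires, and reduce all degrees to at most Δ + 3. A path all of whose vertices have degree two costs its length in either direction, so it can be replaced by one wire. The tree now consists of at most $2k$ paths between leaves and branch vertices, each with at most three edges. Its length $w$ is at most $2\Delta c(T)/k$.

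Root the tree at a leaf and order the children of each vertex. From each branch vertex $u$, follow the second child and then always the first child. This gives edge-disjoint paths $P_u$ ending at destinations $t_u$.

Classify the branch vertices by their number of branch ancestors modulo $g$. For some class $U$, the paths $P_u$ and the edges at $u$, summed over $u\in U$, have length at most $3w/g$. For each $u\in U$, turn its edges into wires, lengthen them by $\mathrm{len}(P_u)$, and merge $u$ with $t_u$. The value increases by at most $3k(\Delta+3)w/g$, which is at most $\varepsilon c(T)/2$ for a suitable constant $g$.

Let $\mathcal K$ consist of the pieces of the tree cut at $U$, with wires shortened to their ρ-length. Each piece has fewer than $g$ levels of branch vertices, and hence bounded size. □

## 4 Separators in the Presence of Radio Links

Fix $r>0$, an integer $M\geq1$, and a partition of a subdivision of $G$ into connected clusters. A node $u$ is *good* if the nodes within Euclidean distance $3r$ of $u$ lie in at most $M$ clusters. A *jump* is a segment of length at most $r$ from a good node $u$ to another node. It *conflicts* with these at most $M$ clusters.

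The *cluster graph* $Q$ has the clusters as vertices. Two clusters are adjacent if an edge or a jump joins them.

**Lemma 3** *For $\ell\ge1$, a family of disjoint, pairwise adjacent trees of radius at most ℓ in $Q$ has at most $73M\ell$ members.*

*Proof* Bend the jumps very slightly, so that each meets $G$ in finitely many points. Slide the subdivision vertices of each Gabriel edge into a short jump-free part near its midpoint.

Suppose that a segment $uv$ between nodes meets a Gabriel edge $xy$ at an interior point $z$. Then it contains a full chord of the empty disk with diameter $xy$, so $\min(|zx|,|zy|)\le|uv|/2$. Moreover, two jumps that meet have all their ends within about $2r$ of each other. Hence any walk of edges and jumps that meets a jump visits a cluster in conflict with that jump.

Let there be $N$ trees, and fix a vertex in the centre cluster of each. For every pair of trees, join these vertices by a walk that uses only clusters of the two trees and at most $2\ell+1$ jumps.

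Sample each tree independently with probability $\theta=1/(2M(2\ell+1))$. Keep a sampled pair if no third sampled tree contains a cluster in conflict with a jump of its walk. Each pair is kept with probability at least $\theta^2/2$.

Disjoint kept pairs have disjoint walks in the drawing, so the kept pairs form a planar graph by (F3). Therefore $\binom N2\theta^2/2\le3\theta N$, which gives $N\le1+12/\theta\le73M\ell$. □

**Lemma 4** *For positive integers $M,R$ and $\delta>0$, there is $j$ with the following property. Given a set $Y$ of items placed on vertices of $Q$, one can find in polynomial time a set $Z\subseteq V(Q)$ with $|Z|\le\delta|Y|$ and a partition of $Y$ into classes of size at most $j$. Items joined by a path of length at most $R$ in $Q-Z$ lie in the same class.*

*Proof* For $N=|Y|\ge2$, we first achieve $|Z|=O(N^{4/5})$ and class sizes at most $2N/3$. Constants here depend on $M$ and $R$. Put $g=N^{1/5}$, $J=\lceil g\log_2N\rceil+2$ and $\ell=2JR$.

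Maintain sets $U,S\subseteq V(Q)$ and a family $\mathcal B$ of disjoint, pairwise adjacent trees of radius at most ℓ lying outside $U$. They satisfy:

* (i) $g|S|$ is at most the number of items outside $U$;
* (ii) every path that avoids $\mathcal B$ and joins a vertex outside $U$ to an item in $U\setminus S$ is longer than $R$.

Initially $U=V(Q)$, and $S$ and $\mathcal B$ are empty. While $U$ holds more than $2N/3$ items, choose $v\in U$ and apply the first possible rule below. Distances are measured in $Q[U]$.

1. If a tree of $\mathcal B$ has no neighbour in $U$, drop it. Property (ii) survives, as is seen by starting a path at its last vertex outside $U$.
2. If every tree has a neighbour within distance ℓ of $v$, take a shortest-path tree from $v$ to one such neighbour of each. Add it to $\mathcal B$ and remove it from $U$.
3. Otherwise, two vertices of $U$ are more than ℓ apart. Around one of them, the ball of radius $JR$ holds at most half the items of $U$. Let $n_i$ count the items within distance $iR$ of that vertex. Some $i<J$ satisfies $n_{i+1}-n_i\le n_i/g$, since otherwise $n_J>N$. Remove the ball of radius $iR$ from $U$. Add to $S$ the vertices holding the next $n_{i+1}-n_i$ items.

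Each rule preserves (i) and (ii), and rules 2 and 3 shrink $U$. At termination, let $Z$ consist of $S$ and the vertices of the trees. By Lemma 3, $|Z|\le N/g+O(\ell^3)=O(N^{4/5})$.

The classes are the items in $U\setminus Z$, the items outside $U\cup Z$, and singletons for the items in $Z$. The second class has fewer than $N/3$ items if the last rule was 2, and fewer than $2N/3$ if it was 3.

Now recurse on every class larger than $j$, taking the union of the separators. A call on $N$ items charges $O(N^{-1/5})$ to each of them. Class sizes decrease geometrically, so each item is charged $O(j^{-1/5})$ in total. This is at most δ for large $j$. □

## 5 Skeletons

From now on, constants in $O(\cdot)$ depend only on α. Let $W$ be the length of a minimum spanning tree of $D$ under ρ. Put
$$B=10^4,\qquad h_t=B^th_0,\qquad L_t=1000h_t,$$
where $h_0$ is fixed in Section 6.

A *skeleton* Θ is a finite rooted tree, regarded as a continuum, whose edges are laid along paths of $X$ of the same length. Distinct points may have the same location. Its own metric $d_\Theta$ is at least ρ. A *line* is a maximal path whose interior contains neither a branch point nor the root.

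Let $\Theta_0$ be the minimum spanning tree, rooted at a destination. On each line of $\Theta_t$ of length $\ell\ge3L_t$, mark $\lfloor\ell/L_t\rfloor-2$ consecutive half-open *windows* of length $L_t$, at distance at least $L_t$ from the ends of the line. A window $I$ is *plain* if

* **(P1)** its ends are at ρ-distance at least $0.9L_t$;
* **(P2)** whenever $x\in I$, $y\in\Theta_t$ and $\rho(x,y)\le3h_t$, we have $d_{\Theta_t}(x,y)\le0.1L_t$.

We obtain $\Theta_{t+1}$ in two steps.

*Repair.* If at least as many windows violate (P1) as (P2), replace each violator of (P1) by a shortest path.

Otherwise, choose a witness pair $x_I,y_I$ for each violator of (P2). Let $J_I$ be the closed interval of radius $0.1L_t$ around $x_I$. Keeping the more frequent parity of window indices makes these intervals disjoint. The relation $y_I\in J_{I'}$ then defines a loopless digraph of out-degree at most one, so it has an independent set containing a third of its vertices.

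For each window in this set, in turn, add a shortest $x_I$–$y_I$ path. The resulting cycle contains one half of $J_I$. Delete the interior of that half.

*Pruning.* Delete every non-root point that has no descendant at tree distance $h_{t+1}/2$ or more.

Let $g_t=\mathrm{len}(\Theta_t)-\mathrm{len}(\Theta_{t+1})\geq0$ and $\gamma_t=g_{t-1}+g_t$. Then $\sum_{t\ge1}\gamma_t\le2W$. The skeleton is a single point once $h_t>2W$.

**Lemma 5** *For $t\ge1$:*

*(a) all destinations and all points of earlier skeletons are within ρ-distance $h_t$ of $\Theta_t$;*

*(b) $\Theta_t$ has $O(\gamma_t/h_t)$ lines and non-plain windows;*

*(c) the step to $\Theta_{t+1}$ deletes $O(\gamma_t/h_t)$ paths of total length $O(\gamma_t)$, and adds length $O(\gamma_t)$.*

*Proof* Every point of $\Theta_t$ is within $L_t+h_{t+1}/2$ of $\Theta_{t+1}$. This gives (a) by induction.

Each non-root leaf of $\Theta_t$ had its own path of length $h_t/2$ pruned in the previous step. Thus there are at most $4g_{t-1}/h_t$ lines. The number of repairs is at least a twelfth of the number of non-plain windows, and each repair saves at least $97h_t$. This proves (b).

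Each repair changes length $O(h_t)$ and creates $O(1)$ lines. Pruning removes at most one interval from each line. This proves (c). □

## 6 Reduction to Bounded Treewidth

A *layout* consists of three things:

* a set of *sites* with locations in $X$, where distinct sites may share a location;
* a set $P$ of *purchased* wires between sites and destinations, whose connected components are called *ports*;
* a tree of *bags* of ports, in which the bags containing any given port form a nonempty subtree.

A component is *admissible* if its ends are sites whose ports lie in one bag. For a family $\mathcal K'$ of admissible components, $\mathcal S(\mathcal K')$ is the scheme in which each port is one vertex.

**Proposition 2** *Fix α ≥ 2, $b\geq2$ and $\eta>0$. One can sample in polynomial time a layout with bags of bounded size and $\mathbb E\,\mathrm{len}(P)\le\eta W$ that has the following property. For every fixed family $\mathcal K$ of at most $2k$ components with ends at destinations and at most $b$ vertices each, there is a family $\mathcal K'$ of admissible components with at most $b$ vertices each such that*
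$$\mathbb E\,\mathrm{val}(\mathcal S(\mathcal K'))\le\mathrm{val}(\mathcal S(\mathcal K))+\eta k\,(W+w(\mathcal K)).$$

The proof occupies this section. We choose sufficiently large constants $m$, $q$, $M$ and $1/\delta$, in this order, and set $h_0=W/(kqB^q)$.

### 6.1 Levels and blocks

Choose σ uniformly from $\{1,\dots,q\}$. *Level* $i\ge0$ uses the skeleton with index $t_i=\sigma+iq$. The top level is the first whose skeleton is a point. For $i\ge1$ put
$$\Lambda_i=\sum_{t=t_{i-1}}^{t_i}\gamma_t\,(1+mB^{t_{i-1}-t}).$$
Each $t\ge1$ is a level index with probability at most $1/q$, and $q\ge m$. Therefore
$$\mathbb E\sum_i\gamma_{t_i}\le 2W/q,\qquad \mathbb E\sum_i\Lambda_i=O(W).\tag{1}$$

At level $i$, write $\Theta,h,L$ for $\Theta_{t_i},h_{t_i},L_{t_i}$. In every maximal run of consecutive plain windows, declare every $m$-th window a *cut window*, with a uniformly random offset. Each cut window receives a site called its *junction*, at distance at least $0.3L$ from its ends. At level 0 this is the midpoint. At higher levels it is specified in Section 6.2.

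Cut Θ at the junctions. A piece between consecutive junctions of a run is a *strand*. Its length lies between $L$ and $(m+1)L$. The other pieces are *knots*. By Lemma 5(b), the knots have total length $O(m\gamma_{t_i})$.

Place sites on the knots at their ends, at their branch points, and at spacing at most $h$. This takes $O(m\gamma_{t_i}/h)$ sites, or one site at the top level. Purchase a spanning forest of the graph that joins knot sites at ρ-distance at most $5h$. Its length is $O(m\gamma_{t_i})$.

The knots connected by one tree of this forest form a *hub*. The *blocks* of the level are its strands and hubs. The *connections* of the level are its strands and forest wires. Each connection joins two sites and has a *route* in $X$: the strand itself, or a shortest path.

Finally, purchase a wire from each destination $s$ to a nearest level-0 site $\pi_0(s)$. These wires have total length $O(kmh_\sigma)=O(mW/q)$.

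### 6.2 Assigning old sites to blocks

Let $i\ge1$. Objects of level $i-1$ are called *old*. Put $h^-=h/B^q$ and $a=1000(m+1)h^-$. Old routes have length at most $a$, and $a\le h$.

An old strand *survives* if none of its points was deleted on the way to Θ. By Lemma 5(c), step $t$ destroys old strands of total length $O(\gamma_t+a\gamma_t/h_t)$. Including old knots, old forest wires and added paths, we obtain the following.

**Observation 1** *The old routes other than surviving strands have total length $O(\Lambda_i)$. So does the part of Θ not covered by surviving strands.*

For each plain window $I$, move its ends inward by at most $a$, until they are not interior to a surviving strand. Call the resulting interval $I'$ and its ends $u_I,u'_I$. Put $f_I(x)=\rho(u_I,x)$. By (P1), a point $x\in I$ at distance $d$ along Θ from the start of $I$ satisfies
$$d-0.1L-a\le f_I(x)\le d+a.\tag{2}$$

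For a cut window, choose $\tau_I$ uniformly from $[0.4L,0.5L]$. A surviving strand in $I'$ *crosses* if $\tau_I$ separates the values of $f_I$ at its ends. If some strand crosses, locate the junction at an end of one such strand. Otherwise, locate it within $a$ of the midpoint of $I$ and not inside a surviving strand. By (2), it is at least $0.3L$ from both ends of $I$.

For an old site $x$, let $\bar x=x$ if $x$ is an end of a surviving strand. Otherwise, let $\bar x$ be a nearest point of Θ. Then $\rho(x,\bar x)\le h$. Assign $x$ to a block as follows.

* If $\bar x$ is outside the cut windows, use the block containing $\bar x$.
* If $\bar x$ is in a cut window $I$, use the block on the $u_I$ side of the junction when $f_I(x)\le\tau_I$, and the block on the other side otherwise.

Choose a level-$i$ site $\pi(x)$ of that block within distance $O(mL)$ of $x$.

**Lemma 6** *Suppose that old sites $x,y$ with $\rho(x,y)\le h$ are assigned to different blocks. Then $\bar x,\bar y$ lie in the same cut window $I$, and $\tau_I$ separates $f_I(x)$ from $f_I(y)$. Given the lower levels, this has probability at most $10\rho(x,y)/(mL)$.*

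*Proof* We have $\rho(\bar x,\bar y)\le3h$. If neither point lies in a plain window, they have knot sites within $5h$ of each other, so they lie in one hub. Otherwise, (P2) gives $d_\Theta(\bar x,\bar y)\le0.1L$.

Suppose that the points are not in the same cut window. Then the path between them contains no junction. If either lies in a cut window, it is within $0.1L$ of an end of that window, so (2) assigns its site to the block containing it. Hence $x$ and $y$ receive the same block.

The probability bound follows because $I$ is cut with probability $1/m$ and $f_I$ is 1-Lipschitz. □

For every old connection with ends in different blocks, purchase a wire from the junction given by Lemma 6 to the nearer end. Its length is at most $2L$.

**Lemma 7** *Over all levels, these wires have expected length $O(W/m)$.*

*Proof* By Lemma 6 and Observation 1, connections other than surviving strands contribute $O(\Lambda_i/m)$ at level $i$.

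Give each surviving strand the weight ρ of its two ends, and weight the rest of Θ by length. Let $\lambda_I$ be the weight of $I'$, and put $e_I=\lambda_I-\rho(u_I,u'_I)\ge0$.

Replacing the surviving strands in $I'$ by shortest paths gives a curve of length $\lambda_I$. Along it, $f_I$ takes every value in $[0,\rho(u_I,u'_I)]$ and has total variation at most $\lambda_I$. So if $N(\tau)$ strands cross at threshold τ, then
$$\int_{0.4L}^{0.5L}(N(\tau)-1)^+\,d\tau\le e_I.$$
One crossing strand costs nothing, because the junction is located at its end. The expected purchase for surviving strands in $I$ is therefore at most $20e_I/m$.

Let $\Psi_i$ be the sum, over level-$i$ strands, of the ρ-distance between their ends. The weight of Θ is at most $\Psi_{i-1}+O(\Lambda_i)$. Shortcutting $I'$ saves $e_I$ in every uncut plain window, and no junction lies inside a surviving strand. The triangle inequality gives
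$$\Psi_i\le\Psi_{i-1}+O(\Lambda_i)-\sum_{I\text{ plain, uncut}}e_I.$$
Each plain window is uncut with probability at least $1/2$, independently of $e_I$. Summing over the levels, and using $\Psi_0\le W$ and (1), gives $\mathbb E\sum_i\sum_Ie_I=O(W)$. □

### 6.3 Bags

The *core* of a hub consists of its level-$i$ sites, which lie in one port. The core of a strand consists of its two junctions and all ends of surviving strands assigned to it. It has $O(mB^q)$ sites. The remaining old sites of a block are *loose*.

There are $O(m\Lambda_i/h^-)$ loose sites at level $i$. Indeed, each is an old knot site, an end of a destroyed strand, or an end of a surviving strand lying in a knot or an adjoining cut window. The number of old connections with two loose ends is of the same order.

Subdivide $G$ at the old sites and the turning points of old routes. Apply (F2) with $s=h^-$, independently of the other choices. Form the cluster graph $Q$ with parameters $M$ and $r=bh^{1/\alpha}$.

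For each block, apply Lemma 4 to its loose sites with $R=b(M+1)$. This gives a set $Z$ and classes of size at most $j$. Then make the following purchases.

1. For each cluster of $Z$ within distance $h$ of an old site of the block, create a site in that cluster, called its *gate*. Wire it to the core at cost $O(mL)$.
2. For each old connection with two loose ends in the block, examine its route. If it meets more than $M$ clusters, wire one end to the core at cost $O(mL)$. Otherwise, if it meets a cluster of $Z$, wire one end to that cluster's gate.

By (F2) and Markov's inequality, a route meets more than $M$ clusters with probability $O(m/M)$. By (P2) at the old level, each cluster meets at most two old strands. An old forest wire needs a wire of length at most $6h^-$ to the gate. Thus these purchases have expected length
$$O\big((\delta+m/M)\,m^2B^q\Lambda_i+m\gamma_{t_{i-1}}\big).$$
For large $M$ and $1/\delta$, the first term is $O(\Lambda_i/m)$. Together with (1) and Lemma 7, this gives
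$$\mathbb E\,\mathrm{len}(P)=O(W/m+mW/q)\le\eta W.$$

We build the tree of bags from the top level down. The invariant before processing level $i$ is that all its sites are present, and that the ends of each of its connections share a bag. Identifying two elements that share a bag preserves a tree decomposition and enlarges no bag.

First contract the forest wires of level $i$. The level-$i$ sites of each block now share a bag. Attach to it a bag containing the core, with the gates contracted into it. To this core bag, attach one bag for each class, containing the core and the class.

Every other wire purchased at this level joins two elements of one of these bags. Contract these wires too. The ends of each old connection now share a bag:

* If they were in different blocks, one end was identified with the common junction.
* If they were in one block, then one end belongs to a core port, or the route puts both ends in the same class.

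This restores the invariant. At level 0, contract the forest wires and the wires to destinations. All bags have $O(mB^q)+j$ ports.

There are $O(\log k)$ skeletons for fixed parameters, and $W/h_0$ is linear in $k$. Conditions (P1) and (P2) involve only piecewise linear functions on pairs of segments. The construction therefore takes polynomial time.

### 6.4 Routing the components

For a destination $s$, put $\pi_i(s)=\pi(\pi_{i-1}(s))$. Consecutive sites of this sequence share a bag.

Give $K\in\mathcal K$ the least level $i\ge1$ with $w(K)\le h_{t_i}/2$. If there is none, let $i$ be one above the top level. In both cases write $h^-=h_{t_{i-1}}$. Either $i=1$ and $h^-\le W/(kq)$, or $h^-<2w(K)$. Hence
$$\mathbb E\,h^-=O\big((w(K)+W/k)/q\big).\tag{3}$$

For each end of $K$ at a destination $s$, move that end to $\pi_{i-1}(s)$. Add the wires of the path $\pi_0(s),\dots,\pi_{i-1}(s)$ as single-wire components. These are admissible. The added length is $O(bmh^-)$.

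If $i$ is above the top level, all ends now coincide, and we delete $K$. Otherwise, its new length $w'$ is at most $h$, since $q$ is large. Lay each of its wires along a fixed shortest path. There are three cases.

*Case 1: The ends lie in different blocks.* By Lemma 6, all their projections lie in one cut window. Replace $K$ by single wires from its ends to that junction. This adds length at most $2bL$ and happens with probability at most $10bw'/(mL)$.

*Case 2: The ends lie in one block, but some wire meets more than $M$ clusters or some internal vertex is not at a good node.* Replace $K$ by single wires from its ends to one core site, adding length $O(bmL)$.

Each wire meets $O(B^q)$ clusters in expectation. By (F1) and (F2), the nodes within $3r$ of a given node meet $O(b^\alpha B^q)$ clusters in expectation. So this case has probability $O(b^{\alpha+1}B^q/M)$. For large $M$, the expected added length is at most $h^-$.

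*Case 3: Neither of the above holds.* Replace each wire $xy$ that meets a cluster of the block's set $Z$ by two wires, from $x$ and from $y$ to the gate of one such cluster. Split $K$ at these gates. This adds length at most $2bh^-$, and each piece has at most $b$ vertices.

Two loose ends of one piece are joined by a path of unsplit wires and radio links. Each of these wires meets at most $M$ clusters, none of them in $Z$. Each run of radio links has Euclidean length at most $bh^{1/\alpha}=r$ and starts at a good node, so a jump can replace it. The two ends are thus within distance $R$ in $Q-Z$, and they lie in one class. Every piece is therefore admissible.

Let $\mathcal K'$ be the resulting family, and let $F$ consist of the single wires added along the paths $\pi_0(s),\dots,\pi_{i-1}(s)$ and in Cases 1 and 2. The scheme $\mathcal S(\mathcal K')/F$ arises from $\mathcal S(\mathcal K)$ by lengthening and subdividing wires, merging vertices, and deleting components whose ends have all been merged. The last operation does not affect the value.

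By Lemma 1, $\mathrm{val}(\mathcal S(\mathcal K'))$ exceeds $\mathrm{val}(\mathcal S(\mathcal K))$ by at most $k$ times the added length. For one component, the expected added length is $O(b^2w(K)/m+b^3m\,\mathbb E h^-)$. By (3), the total is
$$O(b^2/m+b^3m/q)\,(W+w(\mathcal K)).$$
Choosing $m$ and then $q$ large proves Proposition 2. □

## 7 The Approximation Scheme

**Lemma 8** *Given a layout with bags of bounded size, a cheapest tree containing all destinations and composed of admissible components with at most $b$ vertices can be found in polynomial time.*

*Proof* There are polynomially many such components. We need only those whose ends lie in distinct ports. Let $\mu(v)$ be the number of destinations in port $v$, and choose a root port with $\mu>0$.

Label each chosen component by a top end and by an integer $n_x\in\{1,\dots,k\}$ for every other end $x$, with $\sum_xn_x\le k$. The number $n_x$ counts the destinations behind $x$. Ports have no transmitters, so the component contributes exactly
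$$\Big(k-\sum_xn_x\Big)c_{\mathrm{top}}(K)+\sum_xn_x\,c_x(K).$$
Regard it as sending $n_x$ units of flow from its top end to each $x$. Impose two conditions:

* The root is entered by no component, and every other port by at most one.
* At each non-root port $v$, inflow minus outflow equals $\mu(v)$.

Every tree without superfluous branches has such a labelling. Conversely, in any such labelling the part reachable from the root is a tree, and no flow passes between it and the rest. Summing the balances shows that the rest contains no destination. The labels on the tree are then the true counts.

Assign each labelled component to one bag containing its ports. Use dynamic programming over the tree of bags. A state records, for each port of the bag, whether it has been entered and its partial balance in $\{-k,\dots,k\}$. Components are added one at a time, and the conditions at a port are checked when it leaves the bag. Bags have bounded size, so there are polynomially many states. □

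*Proof of Theorem 1* We may assume $\varepsilon\le1$. Let $T^*$ attain OPT in case (a), or OPT$_\Delta$ in case (b). Apply Proposition 1 with accuracy ε/2 to obtain $\mathcal K$ and $b$. Since $\mathcal K$ connects the destinations,
$$W\le2w(\mathcal K)\le2b\,c(T^*)/k.$$

The algorithm needs only the constant $b$. It samples the layout of Proposition 2 with $\eta=\varepsilon/(10b)$ and applies Lemma 8. After superfluous branches are removed, an optimal tree of $\mathcal S(\mathcal K')$ consists of admissible components. So the tree found costs at most $\mathrm{val}(\mathcal S(\mathcal K'))$.

The algorithm then expands the ports by purchased wires and applies Lemma 2. The resulting feasible tree satisfies
$$\mathbb E\,c(T)\le(1+\varepsilon/2)c(T^*)+\eta k\,(2W+w(\mathcal K))\le(1+\varepsilon)c(T^*).\qquad\square$$

## 8 Conclusion and Future Work

For every fixed α > 2, planar SMT and SBT can be approximated arbitrarily well in randomized polynomial time. The exponent of the running time grows very quickly with $1/\varepsilon$, so the scheme does not replace the formulations of [1] in practice.

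We have not settled the case α = 2 without a degree bound. The inequality α > 2 is used only in the first step of Proposition 1. At α = 2, one long transmission can cover a dense set of destinations whose own connection cost is of the same order, and that step fails. It also remains open whether the formulations of [1], extended by a fixed number of destination indices, give LP bounds within $1+\varepsilon$ on all planar instances.

## References

1. Ivanova, M., Haugland, D., Comparison of Mixed Integer Programming Formulations for the Shared Multicast Tree Problem, manuscript
2. Papadimitriou, I., Georgiadis, L., Minimum-energy Broadcasting in Multi-hop Wireless Networks Using a Single Broadcast Tree, Mobile Networks and Applications 11 (2006)
3. Yuan, D., Haugland, D., Dual Decomposition for Computational Optimization of Minimum-Power Shared Broadcast Tree in Wireless Networks, IEEE Transactions on Mobile Computing (2012)
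4. Ivanova, M., Shared Multicast Trees in Ad Hoc Wireless Networks, ISCO (2016)
5. Liang, W., Brent, R., Xu, Y., Wang, Q., Minimum-Energy All-to-All Multicasting in Multi-hop Wireless Networks, arXiv:1109.5244
6. Han, K., et al., MEGCOM: Min-Energy Group COMmunication in Multi-hop Wireless Networks, arXiv:1202.1584
7. Ambühl, C., An Optimal Bound for the MST Algorithm to Compute Energy Efficient Broadcast Trees in Wireless Networks, ICALP (2005)
8. Borradaile, G., Klein, P., Mathieu, C., An O(n log n) Approximation Scheme for Steiner Tree in Planar Graphs, ACM Transactions on Algorithms 5 (2009)
9. Le, H., Planar Graphs Embed into Graphs with Treewidth O(log n/ε), arXiv:2611.31072 (2026)
10. Borchers, A., Du, D.-Z., The k-Steiner Ratio in Graphs, SIAM Journal on Computing 26 (1997)
11. Grandoni, F., On Min-Power Steiner Tree, ESA (2012)
12. Alon, N., Seymour, P., Thomas, R., A Separator Theorem for Nonplanar Graphs, Journal of the AMS 3 (1990)
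13. Plotkin, S., Rao, S., Smith, W. D., Shallow Excluded Minors and Improved Graph Decompositions, SODA (1994)
14. Arora, S., Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems, Journal of the ACM 45 (1998)
15. Klein, P., A Linear-Time Approximation Scheme for TSP in Undirected Planar Graphs with Edge-Weights, SIAM Journal on Computing 37 (2008)
16. Jones, P. W., Rectifiable Sets and the Traveling Salesman Problem, Inventiones Mathematicae 102 (1990)
17. Klein, P., Plotkin, S., Rao, S., Excluded Minors, Network Decomposition, and Multicommodity Flow, STOC (1993)
18. Tutte, W. T., Toward a Theory of Crossing Numbers, Journal of Combinatorial Theory 8 (1970)
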